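\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\attr}{\mathit{Attr}_P}
\newcommand{\Rev}{\mathit{Rev}}

\title{A Tight Bound on the Average Number of Iterations of the Classical
Algorithm for B\"uchi MDPs\\ with Worst Case Out-degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classical algorithm for almost-sure winning in Markov decision
processes (MDPs) with B\"uchi objectives on random graphs with $n$ vertices.
The out-degrees, the owners of the vertices and the B\"uchi set are fixed in
advance, and each vertex draws its set of successors uniformly and
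independently. Chatterjee, Joglekar and Shah proved an $O(\log n)$ bound on the
expected number of iterations for out-degrees between $2$ and a constant. We
determine the best bound that holds for unrestricted out-degrees, including its
leading constant. First, we construct an out-degree sequence with $(1+o(1))n$
edges on which the algorithm needs $(\frac12-o(1))\log n/\log\log n$ iterations
with high probability. It combines vertices of out-degree one with a few
vertices of large out-degree. Second, we prove that for all out-degrees, owners
and B\"uchi sets the expected number of iterations is at most
$(\frac12+o(1))\log n/\log\log n$.
\end{abstract}

\section{Introduction}

This work asks how many iterations the classical algorithm for MDPs with
B\"uchi objectives needs when an adversary chooses everything except the
endpoints of the edges. We recall the problem and the known bounds, and then
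describe our results.

\smallskip\noindent{\bf Markov decision processes and qualitative analysis.}
An MDP is a directed graph in which a controller picks the successor at some
vertices and chance picks it at the others. A B\"uchi objective asks for
infinitely many visits to a given set. Qualitative analysis finds the vertices
from which the controller can meet the objective with probability~$1$, and is a
basic step in probabilistic model checking. The classical
algorithm~\cite{CY95,dA97} alternates between a reachability computation and
the removal of an attractor.

\smallskip\noindent{\bf Previous results.}
On $n$ vertices and $m$ edges the classical algorithm needs $\Theta(n)$
iterations in the worst case. Other algorithms run in time
$O(m\sqrt m)$~\cite{CJH03} and $O(n^2)$~\cite{CH14}, and a randomized one runs
in expected time $\widetilde O(m)$~\cite{CDHS19}.

The closest work is the average case analysis of Chatterjee, Joglekar and
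Shah~\cite{CJS15}. In their first model each vertex $v$ draws a uniform set of
$d_v$ successors. For bounded $d_v$ they obtain $O(\log n)$ expected iterations
and linear expected time, by a proof that also uses $d_v\ge2$. For
Erd\H{o}s--R\'enyi graphs with $p\ge c\log n/n$ and $c>2$ they obtain $O(1)$
expected iterations. We know of no published lower bound on the average number
of iterations that grows with $n$. In related models, Penrose~\cite{Pen16}
determined the size of the giant strong component for general out-degree
distributions, and Combes and Touati~\cite{CT20} studied random parity games.

\smallskip\noindent{\bf Our contribution.}
We keep the first model of~\cite{CJS15} and allow all out-degrees
$1\le d_v\le n$. A \emph{profile} is a choice of out-degrees, owners and
B\"uchi set. Write $\Lambda(x)=\log x/\log\log x$, with natural logarithms.
\begin{enumerate}
\item \emph{Lower bound.} For large $\Delta$ and every $n\ge\Delta$ there is a
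profile with out-degrees between $1$ and $\Delta$, and $(1+o(1))n$ edges, on
which the algorithm needs $(\frac12-o(1))\Lambda(\Delta)$ iterations with
probability $1-o(1)$ as $\Delta\to\infty$ (Theorem~\ref{thm:lower}).
\item \emph{Matching upper bound.} For every profile on $n$ vertices, the
number of iterations is at most $(\frac12+o(1))\Lambda(n)$, both in expectation
and with probability $1-o(1)$ (Theorem~\ref{thm:upper}).
\end{enumerate}
Taking $\Delta=n$ gives
\[
\max_{\text{profiles on $n$ vertices}}\Exp[\text{number of iterations}]
=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
\]

\smallskip\noindent{\em Implications of our results.}
The logarithmic bound of~\cite{CJS15} can be freed of all assumptions on the
degrees and improved by a factor of order $\log\log n$. In that generality it
cannot be improved further, even for average degree $1+o(1)$ and no
probabilistic vertices. The lower bound needs vertices of out-degree one:
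without them a constant expected number of iterations suffices
(Remark~\ref{rem:two}). It concerns iterations and does not give a superlinear
running time, since the graph shrinks during the run. We prove it tight for
$\Delta=n^{1-o(1)}$, and leave its tightness for smaller $\Delta$ open.

\smallskip\noindent{\em Technical contributions.}
The analysis in~\cite{CJS15} examines the first iteration and bounds the rest by
the worst case. We have to follow the whole run, which raises three issues.
(1)~A long run needs many cycles that are discarded one after another, but the
adversary cannot aim any edge. We place cycles at many different scales of a
random mapping, and keep all B\"uchi vertices off them.
(2)~After one iteration the remaining graph is no longer uniform. We enclose
the conditioning between two simple events, and show that an iteration which
makes little progress is not much more likely than one which ends the run.
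(3)~The constant $\frac12$ requires a separate argument that, with high
probability, at most $n^{1/2+\varepsilon}$ branching or B\"uchi vertices matter
after constantly many iterations.

We borrow several tools. Conditioning on the reverse reachable set is the
device behind the recurrences of~\cite{CJS15}. The description of an
exploration by independent thresholds is due to Scalia-Tomba~\cite{ST85}; see
also~\cite{JLTV12}. Lemma~\ref{lem:small} is a martingale estimate in the style
of Nachmias and Peres~\cite{NP10}. Predecessor sets in random mappings were
studied by Burtin~\cite{Bur80} and Pittel~\cite{Pit83}.

\section{Definitions}

\noindent{\bf MDPs and objectives.}
An MDP has a directed graph $G=(V,E)$ and a partition of $V$ into player-1
vertices $V_1$ and probabilistic vertices $V_P$. Each vertex $v$ has a nonempty
set $E(v)$ of successors. Self-loops are allowed and count as cycles. Given a
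set $B\subseteq V$ of B\"uchi vertices, a vertex is \emph{almost-sure winning}
if from it player~1 can ensure infinitely many visits to $B$ with
probability~$1$. The values of the positive transition probabilities play no
role.

\smallskip\noindent{\bf Random attractor.}
The set $\attr(S)$ is the least superset of $S$ that contains every
probabilistic vertex with some successor in it and every player-1 vertex with
all successors in it. Call $W\subseteq V$ \emph{valid} if its probabilistic
vertices have all their successors in $W$ and its player-1 vertices have at
least one. If $W$ is valid and $S\subseteq W$, then $W\setminus\attr(S)$, with
the attractor computed in the induced graph $G[W]$, is the largest valid subset
of $W\setminus S$.

\smallskip\noindent{\bf Classical algorithm.}
The \emph{reverse reachable set} $\Rev(T)$ consists of the vertices with a
path, possibly of length zero, to $T$. Let $V^1=V$. Iteration $i$ works in
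$G^i=G[V^i]$ and computes $Z^i=\Rev(B\cap V^i)$ and $U^i=V^i\setminus Z^i$. If
$U^i=\emptyset$, the algorithm returns $V^i$. Otherwise it sets
$V^{i+1}=V^i\setminus\attr(U^i)$, the largest valid subset of $Z^i$. We write
$I$ for the number of iterations, including the last.

\smallskip\noindent{\bf Random graphs.}
A \emph{profile} on a set $W$ of $N$ vertices specifies the partition, the
B\"uchi set and integers $1\le d_v\le N$. In its random graph the sets $E(v)$
are independent uniform $d_v$-subsets of $W$. We reserve $V$ and $n$ for the
input. A subgraph is \emph{fresh}, given some information, if this information
determines its profile and its conditional law is that of the random graph of
this profile.

\smallskip\noindent{\bf Explorations.}
To \emph{process} a vertex is to reveal all edges into it. An exploration
processes the vertices in an order $u_1,\dots,u_N$. Each choice may depend on
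what has been revealed and on independent randomness. Let
$J_v=\{t: u_t\in E(v)\}$.

\begin{lemma}[Explorations]\label{lem:explore}
The sets $J_v$ are independent uniform $d_v$-subsets of $\{1,\dots,N\}$. At any
stopping time, given what has been revealed, the unrevealed parts of the sets
$E(v)$ are independent uniform subsets of the unprocessed vertices, of known
sizes.
\end{lemma}
\begin{proof}
Fix the extra randomness. The order and the graph can be recovered step by step
from $(J_v)_v$. So $(E(v))_v\mapsto(J_v)_v$ is an injection between finite sets
of equal size, hence a bijection. For the second claim, an outcome of the first
$t$ steps is exactly the event that the sets $E(v)\cap\{u_1,\dots,u_t\}$ take
prescribed values, for prescribed $u_1,\dots,u_t$.
\end{proof}

To compute $Z=\Rev(T)$, give $v$ the \emph{threshold} $\tau_v=0$ if $v\in T$,
and $\tau_v=\min J_v$ otherwise. We say that $v$ is \emph{found} at time
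$\tau_v$, and we process an unprocessed found vertex whenever there is one. The
thresholds are independent. With
\begin{equation}\label{eq:walk}
X(t)=|\{v:\tau_v\le t\}|-t
\end{equation}
we have $|Z|=\min\{t:X(t)=0\}$ and $Z=\{v:\tau_v\le |Z|\}$. For $t\le|Z|$, the
value $X(t)$ is the number of found unprocessed vertices. Given $Z$, the graph
on $W\setminus Z$ is fresh with unchanged degrees. The edges leaving $T$ are
irrelevant to $Z$.

The same description applies to $\attr(T)$ if the player-1 vertices outside $T$
get the threshold $\max J_v$. Given the attractor and the edges into it, the
remaining graph is fresh.

\begin{lemma}[Forests]\label{lem:forest}
We have $\Prb(\Rev(T)=W)\ge|T|/N$, with equality if all vertices outside $T$
have out-degree one.
\end{lemma}
\begin{proof}
The equality is Cayley's formula: there are $|T|N^{N-|T|-1}$ forests on $W$
with root set $T$. For the inequality, keep one uniformly chosen edge out of
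each vertex outside $T$.
\end{proof}

\section{Lower Bound for MDPs with Out-degree at most $\Delta$}

In this section we construct random graphs with a path that alternates many
times between cycles and B\"uchi vertices, while no B\"uchi vertex lies on a
cycle. Asymptotic notation refers to $\Delta\to\infty$ and is uniform in
$n\ge\Delta$.

\smallskip\noindent{\em Notation.}
Let
\[
a=\lceil(\log\log\Delta)^2\rceil,\quad
\lambda=\lceil a^{12}\log\Delta\rceil,\quad
h_j=\lambda^j\big\lceil\lambda\sqrt{n/\Delta}\,\big\rceil,\quad
D_j=\lceil a^3n/h_j^2\rceil .
\]
Let $k$ be the largest integer with $h_{k+1}\le\sqrt n/\lambda$. Then
\[
k=\frac{\log\Delta}{2\log\lambda}+O(1)=\Big(\frac12+o(1)\Big)\Lambda(\Delta),
\]
and $D_j\le2a^3n/h_j^2\le\Delta/\lambda$ for $0\le j\le k+1$.

\smallskip\noindent{\em Family of graphs.}
All vertices belong to player~1. Take disjoint sets $H_j,B_j$ of size $h_j$
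each, for $0\le j\le k$. Their elements are the \emph{hubs of level $j$}.
Vertices of $H_j$ have out-degree $D_j$, vertices of $B_j$ have out-degree
$D_{j+1}$, and all other vertices have out-degree one. The B\"uchi set is
$B=B_0\cup\dots\cup B_k$.

There are at most $4h_k$ hubs. Write $d(S)=\sum_{v\in S}d_v$, and let
$H_{\ge j}^{*}$ be the set of all hubs of level at least $j$. Summing geometric
series gives
\begin{equation}\label{eq:deg}
d(H^*_{\ge j})=O\Big(\frac{a^3n}{h_j}\Big),\quad
d(H^*_{\ge j}\setminus H_j)=O\Big(\frac{a^3n}{h_{j+1}}\Big),\quad
d(H^*_{\ge j}\cap B)=O\Big(\frac{a^3n}{\lambda h_{j+1}}\Big).
\end{equation}
Since $h_0\ge\lambda$, the graph has $(1+o(1))n$ edges.

\subsection{B\"uchi vertices lie on no cycle}

We first bound reverse reachable sets when the average degree is close to one.

\begin{lemma}[Upper bound on the reverse reachable set]\label{lem:small}
Consider a random graph on $N$ vertices and a set $T$ such that $d_v\le N/4$
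for $v\notin T$ and $\sum_{v\notin T}(d_v-1)\le\eta N$. Let $Z=\Rev(T)$. For
integers $1\le t\le N/2$,
\begin{gather*}
\Prb(|Z|>t)=O\big(|T|(\eta+t^{-1/2})\big),\qquad
\Exp\min(|Z|,t)=O\big(|T|(\eta t+\sqrt t)\big),\\
\Exp\big[X(t)\ind\{|Z|>t\}\big]\le|T|+2\eta\,\Exp\min(|Z|,t).
\end{gather*}
\end{lemma}
\begin{proof}
Let $s<\min(|Z|,t)$. Given the past, step $s+1$ finds each unfound vertex $v$
independently with probability $d_v/(N-s)\le\frac12$. The number $\xi$ of
vertices it finds has mean at most $1+2\eta$, and $X(s+1)=X(s)+\xi-1$. Optional
stopping at $\min(|Z|,t)$ gives the third bound.

For the first bound we may assume $\eta\le\frac12$. Then
$\Prb(\xi=0)\ge e^{-4}$, since $1-p\ge e^{-2p}$ for $p\le\frac12$. Put
$\theta=8e^4\eta+2e^2t^{-1/2}$. We use $e^y\ge1+y$ in general, and
$e^\theta\ge1+\theta+\theta^2/2$ when $\xi=0$, to get
\[
\Exp e^{-\theta(\xi-1)}\ge1-2\theta\eta+\tfrac12e^{-4}\theta^2
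\ge1+\tfrac14e^{-4}\theta^2\ge1+\tfrac1t .
\]
Thus $e^{-\theta X(s)}(1+1/t)^{-s}$, stopped at $\min(|Z|,t)$, is a
submartingale. Its final value is at most $1$, and at most $\frac12$ if
$|Z|>t$. Hence $e^{-\theta|T|}\le1-\frac12\Prb(|Z|>t)$, so
$\Prb(|Z|>t)\le2\theta|T|$. Summing the first bound gives the second.
\end{proof}

Let $A_j$ be the reverse reachable set of the hubs of levels $0,\dots,j$, and
let $A_{-1}=\emptyset$.

\begin{lemma}[Main lemma for cycles]\label{lem:nocycle}
With probability $1-o(1)$, we have $|A_k|\le n/8$ and no B\"uchi vertex lies on
a cycle.
\end{lemma}
\begin{proof}
Let $s_j=h_{j+1}^2$, so that $\sum_{j\le k}s_j\le2n/\lambda^2\le n/8$. Say that
the layer $A_j\setminus A_{j-1}$ \emph{fails} if it has more than $s_j$
vertices or contains a B\"uchi vertex that lies on a cycle. We show that, given
$A_{j-1}$ with $|A_{j-1}|\le n/8$, it fails with probability
$O(a^{12}/\lambda)=O(1/\log\Delta)$. Since $B\subseteq A_k$ and
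$k=o(\log\Delta)$, a union bound over the first failing layer then proves the
lemma.

The graph $G'=G[V\setminus A_{j-1}]$ is fresh, no edge leaves it, and its hubs
have level at least $j$. The layer is the reverse reachable set in $G'$ of at
most $2h_j$ hubs of level $j$. By~\eqref{eq:deg} and Lemma~\ref{lem:small} with
$\eta=O(a^3/h_{j+1})$, its size exceeds $s_j$ with probability
$O(a^3/\lambda)$.

Let $v$ be a B\"uchi vertex of $G'$, with reverse reachable set $Z_v$ in $G'$.
We claim that
\begin{equation}\label{eq:Zv}
\Exp\min(|Z_v|,s_j)=O(a^9h_{j+1}).
\end{equation}
Explore $Z_v$ for $t=h_j^2$ steps. Lemma~\ref{lem:small} with
$\eta=O(a^3/h_j)$ gives
\[
\Prb(|Z_v|>t)=O(a^3/h_j),\quad
\Exp\min(|Z_v|,t)=O(a^3h_j),\quad
\Exp\big[X(t)\ind\{|Z_v|>t\}\big]=O(a^6).
\]
If $|Z_v|>t$, let $T'$ consist of the found unprocessed vertices and all
unprocessed vertices of $H_j$ in $G'$. Otherwise let $T'=\emptyset$. Then
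$\Exp|T'|=O(a^6)$. The rest of $Z_v$ lies in the reverse reachable set of $T'$
among the unprocessed vertices, of which there are at least $3n/4$. No vertex
of $H_j$ remains outside a nonempty $T'$, so Lemma~\ref{lem:small} now applies
with $\eta=O(a^3/h_{j+1})$. The size of the rest, truncated at $s_j$, therefore
has conditional mean $O(|T'|a^3h_{j+1})$. This proves~\eqref{eq:Zv}.

The set $Z_v$ does not depend on $E(v)$, and $v$ lies on a cycle exactly when
$E(v)$ meets $Z_v$. Hence
\[
\Prb(v\text{ lies on a cycle and }|Z_v|\le s_j)
\le\frac{2d_v}{n}\,\Exp\min(|Z_v|,s_j).
\]
By~\eqref{eq:deg} and~\eqref{eq:Zv}, the sum over all B\"uchi vertices of $G'$
is $O(a^{12}/\lambda)$. If $v$ belongs to the layer, so does all of $Z_v$. The
bound on the failure probability follows.
\end{proof}

\subsection{An alternating path}

The \emph{tree} of a hub $u$ consists of $u$ and the vertices of out-degree one
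whose unique path first meets a hub at $u$. The trees are disjoint, lie in
$A_k$, and do not depend on the edges leaving hubs.

\begin{lemma}[Large trees]\label{lem:trees}
With probability $1-o(1)$, for every $j$ both $H_j$ and $B_j$ contain a hub
whose tree has at least $h_j^2/a^2$ vertices.
\end{lemma}
\begin{proof}
Fix one of these sets and reveal the trees of its $h_j$ hubs one at a time.
Suppose the trees revealed so far leave $N\ge n/2$ vertices. Among these are
$b\le4h_k\le\sqrt N$ hubs. The other remaining vertices have independent
uniform successors among the $N$ vertices. By Cayley's formula, the next tree
has size $s$ with probability
\[
\binom{N-b}{s-1}\frac{s^{s-2}}{N^{s-1}}\Big(1-\frac sN\Big)^{N-b-s+1}
=\frac1s\,\Prb\big(\mathrm{Bin}(N-b,s/N)=s-1\big).
\]
Let $t=\lceil h_j^2/a^2\rceil$. Then $t\to\infty$ and $2t\le N/2$. For
$t\le s\le2t$, this binomial variable has variance between $s/4$ and $s$, and
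mean within $2\sqrt s$ of $s-1$. By Proposition~\ref{prop:tools}(3) in the
appendix, the displayed probability is $\Omega(s^{-3/2})$. So the next tree has
size at least $t$ with probability $\Omega(t^{-1/2})=\Omega(a/h_j)$.

Consequently, the probability that all $h_j$ trees are smaller than $t$ and
have total size at most $n/2$ is $e^{-\Omega(a)}$. The sum over the $2(k+1)$
sets is $o(1)$. By Lemma~\ref{lem:nocycle}, all trees together have size at
most $n/2$ with probability $1-o(1)$.
\end{proof}

\begin{lemma}[Main lemma for the path]\label{lem:path}
With probability $1-o(1)$ there are $u_j\in H_j$ and $b_j\in B_j$ such that
every $u_j$ lies on a cycle and each vertex of the sequence
$u_0,b_0,u_1,b_1,\dots,u_k,b_k$ reaches the next.
\end{lemma}
\begin{proof}
Reveal the edges out of the vertices of out-degree one, and choose $u_j,b_j$
with large trees as in Lemma~\ref{lem:trees}. It suffices that $u_j$ has edges
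into the trees of $u_j$ and $b_j$, and that $b_j$ has an edge into the tree of
$u_{j+1}$ for $j<k$. Each requirement asks a uniform $D_i$-subset to meet a
fixed set of size at least $h_i^2/a^2$, for $i=j$ or $i=j+1$. It fails with
probability at most $\exp(-D_ih_i^2/(a^2n))\le e^{-a}$, and
$3(k+1)e^{-a}=o(1)$.
\end{proof}

\subsection{Number of Iterations}

\begin{theorem}\label{thm:lower}
For sufficiently large $\Delta$ and every $n\ge\Delta$ there is a profile on
$n$ vertices, with out-degrees between $1$ and $\Delta$, with $(1+o(1))n$ edges
and with $V_P=\emptyset$, such that with probability $1-o(1)$
\[
I\ge\Big(\frac12-o(1)\Big)\frac{\log\Delta}{\log\log\Delta}.
\]
The $o(1)$ terms tend to zero as $\Delta\to\infty$, uniformly in $n$.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:nocycle} and~\ref{lem:path}. In $G^I$
every vertex has a successor and reaches $B$. If $V^I$ were nonempty, a bottom
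strongly connected component of $G^I$ would contain a cycle through a B\"uchi
vertex. Hence $V^I=\emptyset$.

Take reverse reachable sets in $G$. The set $\Rev(u_j)$ is valid, because
$V_P=\emptyset$ and $u_j$ lies on a cycle. Suppose $V^i\supseteq\Rev(b_j)$.
Then $i<I$ and $Z^i\supseteq\Rev(b_j)\supseteq\Rev(u_j)$. Thus
$V^{i+1}\supseteq\Rev(u_j)$, and this set contains $\Rev(b_{j-1})$ if $j\ge1$.
Starting from $V^1\supseteq\Rev(b_k)$, we obtain $I>k+1$.
\end{proof}

\begin{remark}[Out-degree one is needed]\label{rem:two}
If all $d_v\ge2$, a short version of the first-iteration analysis
of~\cite{CJS15} gives $\Exp I=O(1)$. For $z\le9n/10$, the number of thresholds
that are at most $z$ has mean at least $z(2-z/n)\ge1.1z$. So
$\Prb(|Z^1|=z)\le e^{-cz}$ for a constant $c>0$, by Chernoff's bound. No edge
leaves $U^1$, and hence
$\Prb(1\le|U^1|\le n/10)\le\sum_{1\le u\le n/10}\binom nu(u/n)^{2u}=O(1/n)$.
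Finally, $I=1$ if $U^1=\emptyset$, and $I\le|Z^1|+2$ in any case.
\end{remark}

\section{Upper Bound for MDPs with Arbitrary Out-degrees}

In this section we show that no profile is asymptotically worse than that of
Theorem~\ref{thm:lower} with $\Delta=n$.

\smallskip\noindent{\em Notation.}
A vertex of a graph is \emph{plain} if it has out-degree one in that graph and
is not in $B$. Otherwise it is \emph{special}. A cycle is plain if all its
vertices are. No edge leaves a plain cycle, so its vertices do not reach $B$.

For a graph on $W$, with $N=|W|$, let $Q$ be the set of special vertices, and
put
\[
q=|Q|,\qquad Z=\Rev(B\cap W),\qquad U=W\setminus Z,\qquad \rho=|Z\cap Q|.
\]
For $Q\subseteq M\subseteq W$, let $F_M$ be the event that every cycle meets
$M$. A cycle that avoids $M$ is plain and lies in $U$. Applying
Lemma~\ref{lem:forest} to the random graph and to the fresh graph on $U$ gives
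\begin{equation}\label{eq:forest}
\Prb(F_M)=\frac{|M|}{N},\qquad
\Prb(F_M\mid Z)=\frac{|M\cap U|}{|U|}\quad\text{when }U\ne\emptyset .
\end{equation}
In the exploration of $Z$, with $x=t/N$,
\begin{equation}\label{eq:tau}
\Prb(\tau_v>t)=1-x\ \text{ for plain }v,\qquad
\Prb(\tau_v>t)\le(1-x)^2\ \text{ for special }v.
\end{equation}

\smallskip\noindent{\em The measure of progress.}
Let $Q^i$ be the set of special vertices of $G^i$. Put $\rho_i=|Z^i\cap Q^i|$
and $\rho_0=n$. This sequence is nonincreasing. We show that it drops by a
factor $(\log n)^{1-o(1)}$ in all but a few iterations, and that with high
probability only constantly many iterations have $\rho_i>n^{1/2+\varepsilon}$.

\subsection{Slow iterations}

We first compare the event that many special vertices reach $B$ with the event
that all vertices do.

\begin{lemma}\label{lem:finish}
For every profile and every $y>0$ we have
$\Prb(\rho\ge y)\le\frac{8N}{y}\,\Prb(Z=W)$.
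\end{lemma}
\begin{proof}
We may assume that $y$ is an integer with $1\le y\le q$, and that $N\ge2$. Fix
$t<N$. On the event $|Z|\ge t$ there are $X(t)$ found unprocessed vertices at
time $t$. By Lemmas~\ref{lem:explore} and~\ref{lem:forest}, all unfound
vertices reach them with conditional probability at least $X(t)/N$. Both $X(t)$
and $\ind\{|Z|\ge t\}=\ind\{X(s)>0\text{ for all }s<t\}$ are nonincreasing in
the independent thresholds. Harris's inequality
(Proposition~\ref{prop:tools}(1)) gives
\begin{equation}\label{eq:harris}
\Prb(Z=W)\ge\frac1N\,\Exp\big[X(t)\ind\{|Z|\ge t\}\big]
\ge\frac{\Exp X(t)}{N}\,\Prb(|Z|\ge t).
\end{equation}
The same holds conditionally on the values $\min(\tau_v,t+1)$, $v\in Q$. Indeed,
these values are known at time $t$, and given them the thresholds of the plain
vertices are still independent and uniform.

Let $t_1=\lceil yN/(2q)\rceil\le\lceil N/2\rceil\le2N/3$ and $x=t_1/N$.
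By~\eqref{eq:tau}, $\Exp X(t_1)\ge qx(1-x)\ge y/6$. Hence
\[
\Prb(|Z|\ge t_1)\le\frac{6N}{y}\,\Prb(Z=W).
\]
Let $\sigma$ be the $y$-th smallest threshold of a special vertex, so that
$\rho\ge y$ if and only if $|Z|\ge\sigma$. Fix $t<t_1$ and condition on values
$\min(\tau_v,t+1)$, $v\in Q$, for which $\sigma=t$. The conditional mean of
$X(t)$ is at least $y+(N-q)t/N-t\ge y/2$. The conditional form
of~\eqref{eq:harris} yields
\[
\Prb(\sigma=t,\ |Z|\ge t)\le\frac{2N}{y}\,\Prb(\sigma=t,\ Z=W).
\]
Summing over $t<t_1$ and adding the previous bound proves the lemma.
\end{proof}

If all cycles must meet $M$, the factor $N$ can be replaced by $|M|$.

\begin{lemma}\label{lem:compare}
For every profile, every $M$ with $Q\subseteq M\subseteq W$ and every $y>0$,
\[
\Prb(F_M,\ Z\ne W,\ \rho\ge y)\le\frac{8|M|}{y}\,\Prb(Z=W).
\]
\end{lemma}
\begin{proof}
Let $\phi(v)=\Exp\big[\ind\{v\in U,\ \rho\ge y\}/|U|\big]$, where $0/0=0$.
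By~\eqref{eq:forest}, the left side equals $\sum_{v\in M}\phi(v)$. Also
$\sum_{v\in W}\phi(v)\le\Prb(\rho\ge y)$. We show that $\phi(v)\le\phi(w)$
whenever $v\in M$ and $w\notin M$. Then the left side is at most
$(|M|/N)\Prb(\rho\ge y)$, and Lemma~\ref{lem:finish} applies.

If $v\in B$, then $\phi(v)=0$. Otherwise, threshold vectors with $v,w\in U$
contribute equally to $\phi(v)$ and $\phi(w)$. In a vector with $v\in U$ and
$w\notin U$ we have $1\le\tau_w\le|Z|<\tau_v$. Exchange these two thresholds.
This injection preserves $X$ and $|U|$, moves $w$ into $U$ and moves $v$ out of
$U$. It does not decrease $\rho$, since $w$ is plain. It does not decrease the
probability of the vector, since $\tau_w$ is uniform and
$\Prb(\tau_v=s)=\binom{N-s}{d_v-1}/\binom N{d_v}$ is nonincreasing in $s\ge1$.
\end{proof}

For $L>1$, call iteration $i$ \emph{$L$-slow} if $i<I$ and
$\rho_i\ge\rho_{i-1}/L$.

\begin{lemma}[Main lemma for slow iterations]\label{lem:slow}
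For every profile, the expected number of $L$-slow iterations is at most $8L$.
\end{lemma}
\begin{proof}
It suffices to prove $\Prb(i\text{ is $L$-slow})\le8L\,\Prb(I=i)$ for each $i$.
For $i=1$ this is Lemma~\ref{lem:compare} with $M=V$.

Let $i\ge2$. Take a graph $G_0$ whose run reaches iteration $i$ with a nonempty
vertex set $W$. Record its sets $V^1,Z^1,\dots,V^{i-1},Z^{i-1},V^i=W$ and its
edges outside $W\times W$. Condition the random graph $G$ \emph{only} on having
these edges outside $W\times W$. Then $G[W]$ is fresh, and we use the symbols
$Q,Z,\rho,F_M$ for this graph. Let $\mathcal A$ be the event that the run on
$G$ produces the recorded sets. The record determines $\rho_{i-1}$ and
$M=Q^{i-1}\cap W$. Since $\emptyset\ne W\subseteq Z^{i-1}$, we have
$\rho_{i-1}\ge1$ and $|M|\le\rho_{i-1}$. Moreover $Q\subseteq M$. We claim that
\begin{equation}\label{eq:sandwich}
\{Z=W\}\ \subseteq\ \mathcal A\ \subseteq\ F_M .
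\end{equation}

On $\mathcal A$, a cycle in $W\setminus M$ would be a plain cycle of $G^{i-1}$
inside $Z^{i-1}$, which is impossible. This proves the second inclusion.

For the first, assume $Z=W$ and suppose the runs on $G$ and $G_0$ have the same
set $V^j$, where $j<i$. In both graphs every vertex of $W$ reaches $B$ within
$V^j$. So in both, $Z^j$ is the set of vertices that reach $B\cup W$ within
$V^j$. This set does not depend on the edges inside $W$. Next, $W$ is valid in
both graphs, so the largest valid subset of $Z^j$ contains $W$. A superset of
$W$ is valid in $G$ exactly when it is valid in $G_0$. Hence the runs have the
same set $V^{j+1}$, and~\eqref{eq:sandwich} follows by induction.

Under our conditioning, \eqref{eq:sandwich} and Lemma~\ref{lem:compare} give
\begin{align*}
\Prb(\mathcal A,\ i\text{ is $L$-slow})
&\le\Prb(F_M,\ Z\ne W,\ \rho\ge\rho_{i-1}/L)\\
&\le8L\,\Prb(Z=W)=8L\,\Prb(\mathcal A,\ I=i).
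\end{align*}
Multiply by the probability of the recorded edges and sum over all records.
Each graph has at most one record, and it has one if $i$ is $L$-slow.
\end{proof}

\subsection{Large $\rho$: more than $n^{1/2+\varepsilon}$ special vertices}

Lemma~\ref{lem:slow} already implies $\Exp I\le(1+o(1))\Lambda(n)$. This
subsection supplies the factor $\frac12$. Fix $0<\varepsilon<\frac12$ and put
\[
R=n^{1/2+\varepsilon},\qquad\gamma=n^{-\varepsilon/5},\qquad
K=3\lceil15/\varepsilon\rceil .
\]
Asymptotic notation refers to $n\to\infty$. It may depend on $\varepsilon$, but
not on the profile.

We first show that when $\rho>R$, plain cycles are the only likely obstacle to
termination. Call a graph \emph{bad} if it has no plain cycle, $U\ne\emptyset$
and $\rho>R$.

\begin{lemma}\label{lem:bad}
There is $\beta=o(1)$ such that $\Prb(\text{bad})\le\beta\,\Prb(F_Q)$ for every
profile on $N\le n$ vertices.
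\end{lemma}
\begin{proof}
We may assume $q>R$. Let $D=\sqrt n\log n$. By~\eqref{eq:tau} and Hoeffding's
inequality, with probability $1-o(1/n)$ the following hold for all $t=xN$. At
least $(N-q)x-D$ plain vertices have threshold at most $t$, and so do at least
$qx+qx(1-x)-D$ special vertices. At $t=|Z|$ this gives
\[
qx+qx(1-x)-D\le\rho\le qx+D .
\]
If also $\rho>R$, then $qx\ge R/2$ for large $n$. Hence
$|U|/N=1-x\le\delta$, where $\delta=4D/R=o(1)$. By~\eqref{eq:forest},
\[
\Prb(\text{bad})\le o(1/n)+
\Exp\Big[\frac{|Q\cap U|}{|U|}\,\ind\{1\le|U|\le\delta N\}\Big].
\]
For $t<N$ let $\Phi(t)=|\{v\in Q:\tau_v>t\}|/(N-t)$. This is a nonnegative
supermartingale, since step $t+1$ finds each unfound vertex with probability at
least $1/(N-t)$. The fraction in the expectation is $\Phi(|Z|)$. Let
$t_0=\lceil(1-\delta)N\rceil$. If $t_0=N$, the expectation is zero. Otherwise,
stopping at $\min\{\max\{|Z|,t_0\},N-1\}$ bounds it by
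\[
\Exp\Phi(t_0)\le\frac{q(1-t_0/N)^2}{N-t_0}\le\frac{\delta q}{N}.
\]
The lemma follows because $\Prb(F_Q)=q/N\ge1/n$.
\end{proof}

\smallskip\noindent{\em Chains of plain cycles.}
A \emph{state} consists of a valid set $Y$, the profile of $G[Y]$, and a set
$M$ with $Q\subseteq M\subseteq Y$, where $Q$ is the special set of $G[Y]$.
Write $N=|Y|$, $q=|Q|$ and $r=|M|$. The initial state has $Y=M=V$.
\emph{Removing} a set $S$ of plain vertices leads to the state with
\[
Y'=Y\setminus\attr(S),\qquad M'=Q\cap Y'.
\]
A \emph{chain} is a sequence of zero or more steps from the initial state. A
step is allowed only if $q>R$. It selects a nonempty set of plain cycles of
$G[Y]$, each of which meets $M$, and removes their vertices.

Whether a given sequence of cycle sets and states is a chain depends only on
the edges into the deleted vertices. Given these edges, the final graph is
fresh.

\smallskip\noindent{\em The guessing process.}
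We count chains with a process that guesses cycles without checking them. In a
state with $q>R$, a \emph{candidate} $\Gamma$ is a nonempty set of disjoint
cyclic sequences of distinct plain vertices, each meeting $M$. Let $S(\Gamma)$
be its vertex set. In a fresh graph, all these sequences are cycles with
probability $w(\Gamma)=N^{-|S(\Gamma)|}$. There are at most
$((N-q)^\ell-(N-r)^\ell)/\ell$ such cyclic sequences of length $\ell$, so
\[
\sum_\Gamma w(\Gamma)\le
\exp\Big(\sum_{\ell\ge1}\frac{(1-q/N)^\ell-(1-r/N)^\ell}{\ell}\Big)-1
=\frac rq-1 .
\]
The \emph{guessing process} halts if $q\le R$. Otherwise it picks each
candidate $\Gamma$ with probability $(q/r)w(\Gamma)$, independently of the
edges of $G[Y]$, and removes $S(\Gamma)$. This is one \emph{round}. With the
remaining probability it halts. Thus a round is performed with probability at
most $1-q/r$, and the graph is fresh in every state.

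The event that $\Gamma$ consists of actual cycles concerns only the edges
leaving $S(\Gamma)$. These edges affect neither the attractor nor the remaining
graph. So, given $\Gamma$, the next state and its graph have the same law in a
chain as in the guessing process. Let $r_j,q_j$ belong to the $j$-th state, and
let $\mathcal L$ be the event that at least $K$ rounds are performed. Induction
on the length gives
\begin{equation}\label{eq:chains}
\Exp[\text{number of chains of length }K]
=\Exp\Big[\ind_{\mathcal L}\prod_{j=1}^K\frac{r_j}{q_j}\Big]
\le n\,\Prb(\mathcal L),
\end{equation}
where the product telescopes because $r_1=n$ and $r_{j+1}\le q_j$.

Call a round a \emph{collapse} if it leaves at most a $\gamma$-fraction of the
current vertices.

\begin{lemma}\label{lem:three}
From any state, the probability that the guessing process performs three more
rounds, of which neither of the first two is a collapse, is $O(\gamma)$.
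\end{lemma}
\begin{proof}
We may assume $N\ge q>R$. We may also assume $q\le(1-\gamma)r$, since otherwise
the first round has probability less than $\gamma$. So there are at least
$\gamma N$ plain vertices. Let $S_1,S_2$ be the sets guessed in the first two
rounds, and let $s=2(N/R)\log n=o(\gamma N)$.

\emph{The guessed sets are small.} In a state with $N'\le N$ vertices, of which
$q'>R$ are special, at most $(N'-q')^\ell$ candidates have $\ell$ vertices.
Hence a set of more than $s$ vertices is guessed with probability at most
$\sum_{\ell>s}(1-R/N)^\ell\le(N/R)e^{-sR/N}\le1/n$.

\emph{A round that deletes little is usually the last.} Consider a round from
any state, of size $N'$, and fix its guessed set. Explore the attractor and put
$t=\lfloor\gamma N'\rfloor$. Let $b$ be the number of player-1 vertices outside
$B$ with out-degree at least two. Let $c$ be the number of those for which
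$J_v$ has at most one element above $t$. For such a vertex, at least one of two
distinct randomly chosen elements of $J_v$ is at most $t$. Thus
$\Exp c\le2\gamma b$.

A surviving vertex can change from special to plain only if it is one of these
$b$ vertices. So if the attractor has size at most $t$, the parameters
$r^+,q^+$ of the next state satisfy $r^+-q^+\le c$ and $q^+\ge b-c$. Another
round is then performed with probability at most $c/b$, or zero if $b=0$.
Therefore a round deletes at most a $\gamma$-fraction of the vertices and is
followed by another round with probability at most $2\gamma$.

\emph{Two intermediate rounds are unlikely.} Let $t_1$ and $t_2$ be the total
numbers of vertices deleted after one and two rounds. By the previous two
paragraphs, it remains to bound the probability that
\begin{equation}\label{eq:middle}
|S_1|,|S_2|\le s,\qquad\gamma N<t_1<(1-\gamma)N,\qquad t_2-t_1>\gamma^2N .
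\end{equation}
Fix $S_1$ with $|S_1|\le s$. Use a single exploration that processes the first
attractor, then the second (if any), and then the remaining vertices. Define
$\tau_v$ and $X$ as for $\attr(S_1)$. These thresholds are independent by
Lemma~\ref{lem:explore}, and $t_1$ is the first zero of $X$. For $t\le t_2$,
each of the first $t$ processed vertices has $\tau_v\le t$ or belongs to $S_2$.
So~\eqref{eq:middle} implies $X(t)\ge-s$ for all $t\le t_2$.

Partition the integers in $(\gamma N,(1-\gamma)N)$ into $O(\gamma^{-2})$
intervals $[f,g]$ with $g-f\le\gamma^2N/4$. Under~\eqref{eq:middle}, the
interval containing $t_1$ satisfies
\begin{equation}\label{eq:ball}
-s\le\min_{f\le t\le g}X(t)\le0 .
\end{equation}
Fix an interval. Let $P$ be the set of plain vertices outside $S_1$ whose
thresholds are not in $(f,g]$. There are at least $\gamma N/2$ plain vertices
outside $S_1$, with uniform thresholds. By Hoeffding's inequality,
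$|P|\ge\gamma N/4$ except with probability $e^{-\Omega(\gamma N)}$.

Condition on $P$ and on all thresholds outside $P$. On $[f,g]$ the function $X$
is now a fixed function plus a single $\mathrm{Bin}(|P|,\theta)$ variable,
where $\theta=f/(N-g+f)\in[\gamma,1-\gamma]$. If $|P|\ge\gamma N/4$, its
variance is at least $\gamma^2N/8$. By Proposition~\ref{prop:tools}(3),
\eqref{eq:ball} then has probability $O(s/(\gamma\sqrt N))$. Summing over the
intervals bounds the probability of~\eqref{eq:middle} by
\[
O\Big(\frac{s}{\gamma^3\sqrt N}\Big)+O(\gamma^{-2})e^{-\Omega(\gamma N)}
=O(\gamma^{-3}n^{-\varepsilon}\log n)=O(\gamma).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chains}
With probability $1-o(1)$ there is no chain of length $K$, and no chain ends in
a bad graph.
\end{lemma}
\begin{proof}
Divide $K$ rounds into $K/3$ blocks of three. At most $5/\varepsilon$ collapses
can be followed by another round, since $\gamma^{5/\varepsilon}n=1$. So on
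$\mathcal L$ the event of Lemma~\ref{lem:three} occurs in at least
$10/\varepsilon$ blocks. That lemma holds conditionally on the past, and the
number of blocks is constant. Hence
$\Prb(\mathcal L)=O(\gamma^{10/\varepsilon})=O(n^{-2})$. The first claim
follows from~\eqref{eq:chains}.

Suppose a step of a chain omits some plain cycle. That cycle is not attracted,
and it is disjoint from the next set $M$. It is therefore omitted in all later
steps and survives. So a chain whose final graph has no plain cycle must select
all plain cycles in every step, and each input has at most one such chain.
Final graphs are fresh. By Lemma~\ref{lem:bad}, the expected number of chains
ending in a bad graph is at most $\beta$ times the expected number ending in a
graph without plain cycles. It is thus at most $\beta$.
\end{proof}

\begin{lemma}[Main lemma for large $\rho$]\label{lem:large}
We have $\Prb(I>K\text{ and }\rho_K>R)=o(1)$.
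\end{lemma}
\begin{proof}
Let $W_1=V$ and $W_{j+1}=W_j\setminus\attr(S_j)$, where $S_j$ is the union of
all plain cycles of $G[W_j]$. We claim that $V^j\subseteq W_j$ for $j\le I$.
If this holds for some $j<I$, then $S_j\cap V^j$ avoids $B$ and no edge of
$G^j$ leaves it, so it lies in $U^j$. Hence $V^{j+1}$ is a valid subset of
$W_j\setminus S_j$, and is contained in $W_{j+1}$.

Suppose $I>K$ and $\rho_K>R$. Since $V^K\subseteq W_K$, the graph $G[W_K]$ has
$\rho>R$. It also has $U\ne\emptyset$. Otherwise $W_K$ would be a valid set in
which all vertices reach $B$. The algorithm deletes no vertex of such a set, so
we would get $V^K=W_K$ and $I=K$.

All of $G[W_1],\dots,G[W_K]$ have more than $R$ special vertices. Every plain
cycle of $G[W_{j+1}]$ contains a vertex that was special in $G[W_j]$, as it
would otherwise have been removed. So the steps from $W_1,\dots,W_K$ form a
chain for as long as $S_j\ne\emptyset$. Either this chain has length $K$, or it
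ends in $G[W_K]$ and that graph is bad. Lemma~\ref{lem:chains} completes the
proof.
\end{proof}

\subsection{Expected Number of Iterations}

\begin{theorem}\label{thm:upper}
Uniformly over all profiles on $n$ vertices,
\[
\Exp I\le\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n},
\]
and $I$ satisfies a bound of the same form with probability $1-o(1)$. The
constant $\frac12$ is optimal in both statements.
\end{theorem}
\begin{proof}
Let $L=\log n/(\log\log n)^2$, and let $\Sigma$ be the number of $L$-slow
iterations. By Lemma~\ref{lem:slow}, $\Exp\Sigma\le8L=o(\Lambda(n))$. Every
iteration $i<I$ has $V^i\ne\emptyset$ and hence $\rho_{i-1}\ge1$. If it is not
slow, then $\rho_i<\rho_{i-1}/L$. Thus we always have
\[
I\le\Sigma+2+\frac{\log n}{\log L}.
\]
Fix $\varepsilon$. Outside the event of Lemma~\ref{lem:large}, the same count
started after iteration $K$ gives
\[
I\le K+\Sigma+2+\Big(\frac12+\varepsilon\Big)\frac{\log n}{\log L}.
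\]
Since $\log L=(1+o(1))\log\log n$, we obtain
$\Exp I\le(\frac12+\varepsilon+o(1))\Lambda(n)$. Markov's inequality for
$\Sigma$ gives $I\le(\frac12+2\varepsilon)\Lambda(n)$ with probability
$1-o(1)$. As $\varepsilon$ is arbitrary, both bounds follow. Optimality is
Theorem~\ref{thm:lower} with $\Delta=n$.
\end{proof}

\begin{remark}[Related models]
Theorem~\ref{thm:upper} is uniform, so it remains true when the profile is
drawn from any distribution before the edges are chosen. This includes
independent out-degrees with an arbitrary law on $\{1,\dots,n\}$.
\end{remark}

\appendix
\section{Technical Appendix}

We use the following published results.

\begin{proposition}[Standard inequalities]\label{prop:tools}
\leavevmode
\begin{enumerate}
\item (Harris~\cite{Har60}.) If $f$ and $g$ are bounded, coordinatewise
nonincreasing functions of finitely many independent real random variables,
then $\Exp[fg]\ge\Exp f\cdot\Exp g$.
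\item (Chernoff, Hoeffding~\cite{Hoe63}.) Let $Y$ be a sum of at most $n$
independent indicators, with mean $\mu$. For $D\ge0$, each of
$\Prb(Y\ge\mu+D)$ and $\Prb(Y\le\mu-D)$ is at most $e^{-2D^2/n}$. For
$0\le\delta\le1$, we have $\Prb(Y\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$.
\item (Local limit theorem; see~\cite{Pit97}.) There is an absolute constant
$C$ such that every binomial variable $Y$ with mean $\mu$ and variance
$\sigma^2>0$ satisfies, for all integers $y$,
\[
\Big|\sigma\,\Prb(Y=y)-\frac{1}{\sqrt{2\pi}}e^{-(y-\mu)^2/(2\sigma^2)}\Big|
\le\frac C\sigma .
\]
In particular, for large $\sigma$ we have $\Prb(Y=y)=O(1/\sigma)$ for all $y$,
and $\Prb(Y=y)=\Omega(1/\sigma)$ for $|y-\mu|\le4\sigma$.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{99}
\bibitem{Bur80} Y.~D. Burtin. On a simple formula for random mappings and its
applications. \emph{J. Appl. Probab.} 17, 1980.
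\bibitem{CDHS19} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger and A.~Svozil.
Near-linear time algorithms for Streett objectives in graphs and MDPs.
\emph{CONCUR}, 2019.
\bibitem{CH14} K.~Chatterjee and M.~Henzinger. Efficient and dynamic algorithms
for alternating B\"uchi games and maximal end-component decomposition.
\emph{J. ACM} 61, 2014.
\bibitem{CJS15} K.~Chatterjee, M.~Joglekar and N.~Shah. Average case analysis
of the classical algorithm for Markov decision processes with B\"uchi
objectives. \emph{Theoret. Comput. Sci.} 573:71--89, 2015. arXiv:1202.4175.
\bibitem{CJH03} K.~Chatterjee, M.~Jurdzi\'nski and T.~A. Henzinger. Simple
stochastic parity games. \emph{CSL}, 2003.
\bibitem{CT20} R.~Combes and M.~Touati. Solving random parity games in
polynomial time. arXiv:2007.08387, 2020.
\bibitem{CY95} C.~Courcoubetis and M.~Yannakakis. The complexity of
probabilistic verification. \emph{J. ACM} 42, 1995.
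\bibitem{dA97} L.~de Alfaro. \emph{Formal Verification of Probabilistic
Systems}. PhD thesis, Stanford University, 1997.
\bibitem{Har60} T.~E. Harris. A lower bound for the critical probability in a
certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{JLTV12} S.~Janson, T.~{\L}uczak, T.~Turova and T.~Vallier. Bootstrap
percolation on the random graph $G_{n,p}$. \emph{Ann. Appl. Probab.} 22, 2012.
\bibitem{NP10} A.~Nachmias and Y.~Peres. The critical random graph, with
martingales. \emph{Israel J. Math.} 176, 2010.
\bibitem{Pen16} M.~D. Penrose. The strong giant in a random digraph.
\emph{J. Appl. Probab.} 53, 2016. arXiv:1409.4371.
\bibitem{Pit97} J.~Pitman. Probabilistic bounds on the coefficients of
polynomials with only real zeros. \emph{J. Combin. Theory Ser. A} 77, 1997.
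\bibitem{Pit83} B.~Pittel. On distributions related to transitive closures of
random finite mappings. \emph{Ann. Probab.} 11:428--441, 1983.
\bibitem{ST85} G.~Scalia-Tomba. Asymptotic final-size distribution for some
chain-binomial processes. \emph{Adv. Appl. Probab.} 17, 1985.
\end{thebibliography}

\end{document}
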